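# Anchored Subspace Methods Beyond the Newton Rate: Near-Optimal Complexity for Higher-Order Smooth Convex Problems with Subspaces of Proportional Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Anchor directions allow randomized subspace Newton methods to recover local superlinear convergence. We ask how fast a subspace method can converge globally. We count the affine subspaces of dimension $s$ on which a convex function on $\mathbb R^n$ is evaluated, and do not charge work inside subspaces already chosen. Suppose that the $p$-th derivative is $L$-Lipschitz, with $p\ge2$, and let $Q=LR^{p+1}/\varepsilon$, where $R$ bounds the distance to a minimizer. For any fixed ratio $s/n\in(0,1)$ and polynomially bounded problem parameters, $Q^{2/(7p-1)}n^{o(1)}$ subspaces suffice to reach accuracy $\varepsilon$. When $Q^{2/(7p-1)}\le n^{1/4}$, this is optimal up to the factor $n^{o(1)}$, even among randomized methods that receive all derivatives at all points of each subspace. For a Lipschitz Hessian, the optimal rate in this regime is thus $k^{-13/2}$ up to such factors, compared with $k^{-7/2}$ for optimal full-space Newton-type methods. The result concerns the number of subspaces and does not give a saving in arithmetic.

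## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and its $p$-th derivative is $L$-Lipschitz for an integer $p\ge2$. The case $p=2$ is the usual setting of Newton-type methods. Let $R$ bound the distance from the initial point to a minimizer, and put $Q=LR^{p+1}/\varepsilon$.

A method that evaluates $p$ derivatives at one point per iteration can reach accuracy $\varepsilon$ in $O(Q^{2/(3p+1)})$ iterations (Monteiro & Svaiter, 2013; Kovalev & Gasnikov, 2022; Carmon et al., 2022). In high dimension this exponent cannot be improved, with or without randomization (Arjevani et al., 2019; Garg et al., 2021).

**Prior work on subspace methods.** A subspace method works with the restriction of $f$ to an affine subspace of dimension $s<n$. Randomized subspace Newton methods minimize a quadratic or cubic model of this restriction (Gower et al., 2019; Hanzely et al., 2020; Fuji et al., 2025). Omiya et al. (2026) accelerate the first-order version. Other methods use Krylov subspaces (Jiang et al., 2024) or minimize the restriction exactly (Narkiss & Zibulevsky, 2005; Kuruzov et al., 2026).

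Our starting point is the ARS-RN method of Anonymous (2026). It adds a problem-dependent *anchor* to a Gaussian subspace and, with a growing inner budget, converges locally superlinearly.

**A limitation of existing analyses.** The anchor brings no improvement in the global analysis of ARS-RN. More generally, none of the guarantees above is better than the full-space exponent. When $s$ is fixed and $n$ is large, a lower bound of Nemirovski shows that subspace queries cannot beat the classical rate for smooth strongly convex problems (see Kuruzov et al., 2026, Section 2).

Rates of randomized subspace methods are, however, usually expressed through the ratio $n/s$. When this ratio is bounded, the usual lower-bound argument fails, because a subspace has a substantial component along a typical hidden direction. This leaves the following question open:

> *What is the best global rate attainable with subspaces of dimension proportional to $n$, and is it limited by the rate of full-space Newton-type methods?*

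**Contributions of this work.** We use the following model. At iteration $k$, a *subspace method* chooses an affine subspace $A_k$ of dimension at most $s$, adaptively and possibly at random. From then on it may evaluate $f$ on $A_k$. Only the number of subspaces is counted. Put

$$\Gamma:=\exp\sqrt{\log n\cdot\log(2n/s)},$$

so that $\Gamma=n^{o(1)}$ whenever $s=n^{1-o(1)}$. For polynomially bounded problem parameters we prove three results.

- If $s\ge n^{0.98}$, then $\Gamma^{O(1)}Q^{2/(7p-1)}$ subspaces suffice (Theorem 3.1). The method uses only function values, at polynomially many points.
- If $s\le(1-\theta)n$ for a fixed $\theta>0$, then $\min\{Q^{2/(7p-1)},n^{1/4}\}$ subspaces are necessary, up to logarithmic factors (Theorem 3.2). This holds even when full gradients and Hessians are free on each subspace, so it covers ARS-RN with any inner budget.
- For $\mu$-strongly convex $f$ and $p=2$, the same bounds hold for reaching the region of quadratic convergence, with $(LR/\mu)^{2/13}$ in place of $Q^{2/13}$ (Corollary 3.1).

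Table 1: Exponent of $Q$ in the iteration complexity. The last two rows match for $s=n^{1-o(1)}$, $s\le(1-\theta)n$ and $Q^{2/(7p-1)}\le n^{1/4}$, up to $n^{o(1)}$.

| Class | Result | $p=2$ | $p=3$ | General $p$ |
|---|---|---|---|---|
| Full space, one point per iteration | Optimal methods | $2/7$ | $1/5$ | $2/(3p+1)$ |
| Subspace | Algorithm 1 | $2/13$ | $1/10$ | $2/(7p-1)$ |
| Subspace | Lower bound | $2/13$ | $1/10$ | $2/(7p-1)$ |

Several ingredients come from earlier work. Minimizing a Gaussian smoothing through local models follows Bubeck et al. (2019) and Carmon et al. (2020; 2023). Our inner loop is an accelerated level method in the style of Lan (2015). We also use joint convexity in the mean and the covariance factor (Challis & Barber, 2013), truncated multivariate decompositions (Kuo et al., 2010), and randomly shifted rounding (Impagliazzo et al., 2022). The lower bound builds on the chain of Nemirovski (1994), the wall of Bubeck et al. (2019), smoothed maxima as in Garg et al. (2021), and random dictionaries as in Gluskin (1981).

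The new ingredients are the recovery of the smoothing from a few subspaces, a regularizer built from the objective itself, and a smooth wall that works against every subspace of dimension at most $(1-\theta)n$.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices and tensors. We write $\mathbb B$ for the closed unit ball. For invertible $T$, let $\|y\|_T=\|T^{-1}y\|$, and let $\operatorname{dist}_T$ be the corresponding distance. Throughout, $Z\sim\mathcal N(0,I/n)$.

Constants $c,C>0$ depend only on $p$, $\theta$ and the exponent $b$ below. The dimension $n$ is sufficiently large in terms of these, and *polynomial* means at most $n^C$. Note that $\Gamma$ exceeds $2n/s$ and every fixed power of $\log n$ when $s\ge2$.

## 2 Proposed Algorithm

**Assumption 2.1.** The function $f$ is convex, $\nabla^pf$ is $L$-Lipschitz, and $f$ has a minimizer in $x_0+R\mathbb B$. For a constant $b\ge2$, we have $1\le Q\le n^b$ and $f-\min f\le n^b\varepsilon$ on this ball.

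By scaling, take $x_0=0$, $R=1$, $\varepsilon=2$ and $f(0)=0$, so that $L=2Q$. Replace $f$ by $f+\|\cdot\|^2$, which leaves $L$ unchanged. Let $f_*$ be the minimum of the new function over $\mathbb B$, attained at $x_*$. It suffices to find $x\in\mathbb B$ with $f(x)\le f_*+1$.

The method works with the Gaussian smoothing

$$F(x,T):=\mathbb E f(x+TZ).$$

This function is jointly convex and satisfies $F(x,T)\ge f(x)$. We write $\nabla F$ and $\nabla^2F$ for derivatives in $x$. Gaussian integration by parts gives

$$\frac{d}{dt}F(x,T+tA)\Big|_{t=0}=\frac1n\operatorname{tr}\big(A^\top\nabla^2F(x,T)\,T\big). \tag{2}$$

The parameters are

$$K=\lceil\Gamma^{30}L^{2/(7p-1)}\rceil,\quad \sigma=K^{-3/2},\quad \alpha=K^{-3},\quad r=\Gamma^{-3},\quad h=\Gamma^{-6},\quad \bar\Omega=\Gamma^{14}.$$

Let $\mathcal D=\{D=D^\top:0\preceq D\preceq hI\}$. Let $\Delta_0\ge2$ be a polynomial upper bound on $F(0,\sigma I)-f_*$, and put $\Delta_j=(1-h/2)^j\Delta_0$. Let $J$ be the first index with $\Delta_J\le1$. Then $J\le\Gamma^7$.

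**Algorithm 1** Anchored Subspace Level Method

```
 1: c_0 ← 0, T_0 ← σI; open the cylinder c_0 + r T_0 B
 2: for j = 1, ..., J do
 3:   x ← c_{j-1}, η ← Δ_{j-1}/8
 4:   while η ≥ n^(-C_0) do                          ▷ one pass
 5:     Y ← X_j
 6:     while Y ≠ ∅ and min_Y Ω_j ≤ 2Ω̄ do
 7:       v ← argmin_Y Ω_j,  w ← x + (v − x)/K
 8:       if w is outside the latest cylinder then
              open the cylinder w + N(v) + r T_{j-1} B
 9:       ℓ ← tangent plane of Φ_j at w
10:       if ℓ(w) ≤ Φ_j(x) − η/K then x ← w          ▷ descent step
11:       else Y ← {y ∈ Y : ℓ(x + (y − x)/K) ≤ Φ_j(x) − 2η/K}
12:     η ← η/2
13:   c_j ← x;  D_j ← minimizer in (3) at x;  T_j ← T_{j-1}(I − D_j)
14:   open the cylinder c_j + r T_j B
15: return c_J
```

Here $C_0$ is a sufficiently large constant. The method has four components.

**(i) lines 1, 8 and 14: Opening a cylinder.** A *cylinder* is a set $c+N+rT\mathbb B$, where the *anchor subspace* $N$ has dimension at most $s/4$. To open it, we choose $\Gamma^{O(1)}$ subspaces through $c$. Each is spanned by $N$, random directions and a few coordinate blocks. Together they give access to $F$ at points of the cylinder, even though these points need not lie in any chosen subspace.

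**(ii) line 13: Shrinking the smoothing.** Stage $j$ minimizes over $\mathbb B$ the convex function

$$\Phi_j(x):=\min_{D\in\mathcal D}\Big\{F\big(x,T_{j-1}(I-D)\big)+\frac{\Delta_{j-1}}{4hn}\|D\|_F^2\Big\}. \tag{3}$$

The penalty ensures that the smoothing shrinks only in directions where $F$ has curvature.

**(iii) line 7: Regularizing with earlier stages.** For a completed stage $i$, define

$$H_i:=\frac{T_i^\top\nabla^2F(c_i,T_i)T_i}{\Delta_i},$$

$$E_i(x,A):=\frac{F(x,T_i(I-A))-F(c_i,T_i)-\langle\nabla F(c_i,T_i),x-c_i\rangle}{\Delta_i}.$$

Joint convexity and (2) give

$$E_i(x,A)\ge-\operatorname{tr}(H_iA)/n. \tag{4}$$

The regularizer and its domain are

$$\Omega_j(y):=\|y\|^2+\sum_{i=1}^{j-1}\ \sum_{t\in\{\alpha,2\alpha\}}\Big(\frac{E_i(c_i+t(y-c_i),tI)}{t}+\frac{\operatorname{tr}H_i}{n}\Big), \tag{5}$$

$$X_j:=\{y\in\mathbb B:\ \|y-c_i\|_{T_i}\le K^2\text{ for }1\le i<j\}.$$

Each summand in (5) is convex and nonnegative. Since $2\alpha K^2\le r$ and $2\alpha\le h$, the cylinders opened in line 14 suffice to evaluate $\Omega_j$ on $X_j$.

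**(iv) line 8: Choosing the anchors.** For $v\in X_j$, let

$$\mathcal H(v):=\sigma^{-2}I+\sum_{i=1}^{j-1}\frac{\nabla^2F\big(c_i+\alpha(v-c_i),(1-\alpha)T_i\big)}{\Delta_i}. \tag{6}$$

Take the span of the eigenvectors of $T_{j-1}^\top\mathcal H(v)T_{j-1}$ with eigenvalue below $1/2$. Its image under $T_{j-1}$ is $N(v)$. Thus the anchors are the directions in which the regularizer is too flat.

## 3 Theoretical Convergence Analysis

### 3.1 Global iteration complexity

In this subsection, Assumption 2.1 holds and $n^{0.98}\le s\le n$. We first justify the use of cylinders.

**Proposition 3.1.** *Fix $b'\ge1$. Consider a procedure that adaptively opens cylinders $c+N+rT\mathbb B$, with $c\in\mathbb B$ and the singular values of $T$ in $[n^{-b'},1]$. It makes at most $n^{b'}$ adaptive requests for $F$, $\nabla F$ and $\nabla^2F$ at pairs $(x,T(I-D))$, where $D\in\mathcal D$ and $x\in\mathbb B$ lies in an opened cylinder with matrix $T$.*

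*A subspace method can serve this procedure with $\Gamma^{C}$ subspaces per cylinder and $n^C$ function values, where $C$ also depends on $b'$. With probability at least $1-1/n$, every answer has error at most $n^{-b'}$.*

*Proof sketch.* A random subspace contains a point whose marginal law is Gaussian around $x$. Points from the same subspace are correlated, and a signed combination over coordinate blocks cancels the low-order effect of this correlation. Rounding then makes the requests independent of the subspaces. The complete proof is in Appendix A. □

The following lemmas are proved in Appendix B. Put $\gamma=1/(8J)$, and call stage $i$ *sound* if

$$\begin{aligned}
&F(c_i,T_i)\le f_*+\Delta_i, &&\langle\nabla F(c_i,T_i),y-c_i\rangle\ge-\Delta_i\quad(y\in\mathbb B),\\
&\operatorname{tr}H_i\le4n/h, &&D_i\preceq4hH_i+\gamma I.
\end{aligned} \tag{7}$$

In each lemma, stages $1,\dots,j-1$ are assumed sound, and $z_j$ is the minimizer of $\Phi_j$ over $\mathbb B$.

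**Lemma 3.1.** *If $\|c_j-z_j\|\le n^{-C}$ for a sufficiently large $C$, then stage $j$ is sound.*

The regularizer is small at the point we seek.

**Lemma 3.2.** *We have $z_j\in X_j$ and $\Omega_j(z_j)\le\bar\Omega$.*

The Hessians in (6) may change substantially as $v$ moves. Nevertheless, only a limited number of directions can lose their curvature.

**Lemma 3.3.** *If $v\in X_j$ and $\Omega_j(v)\le3\bar\Omega$, then $\dim N(v)\le s/4$.*

Finally, each move that leaves a cylinder uses up a definite part of the range of the regularizer.

**Lemma 3.4.** *If $v,v'\in X_j$ and $\operatorname{dist}_{T_{j-1}}(v'-v,N(v))\ge Kr-1$, then*

$$\Omega_j(v')-\Omega_j(v)-\langle\nabla\Omega_j(v),v'-v\rangle\ge\frac1{\Gamma^{14}K}.$$

*Proof sketch.* Ignore powers of $\Gamma$. A move of Euclidean length $K\sigma$ gains $1/K$ from the term $\|y\|^2$. A shorter move can leave the cylinder only in a direction where the smoothing was shrunk, and hence where there is curvature. Smoothness makes this curvature persist long enough to gain $1/K$, provided that $L\sigma^{p+1}\ll K^{2p-2}$. With $\sigma=K^{-3/2}$, this condition reads $L\ll K^{(7p-1)/2}$. □

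**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $n^{0.98}\le s\le n$. Algorithm 1 can be implemented with at most*

$$\Gamma^{C}\,Q^{2/(7p-1)}$$

*subspaces of dimension at most $s$ and polynomially many function values. It returns a point with $f(x)-\min f\le\varepsilon$ with probability at least $1-1/n$.*

### 3.2 A matching lower bound

For the lower bound we strengthen the oracle. Its answer to $A_k$ may be any information that is the same for two functions agreeing on an open set containing $A_k$. This includes all derivatives at all points of $A_k$.

**Theorem 3.2.** *Fix $\theta\in(0,1)$. Let $s\le(1-\theta)n$ and $1\le Q\le n^b$. There is a constant $C$ such that, if*

$$k:=\Big\lfloor\min\{Q^{2/(7p-1)},\,n^{1/4}\}\big/(\log n)^C\Big\rfloor\ge2,$$

*then every randomized subspace method with at most $k-2$ iterations reaches accuracy $\varepsilon$ with probability at most $1/n$ on some function satisfying Assumption 2.1.*

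*Proof sketch.* We hide $k$ directions in a public dictionary of $n^5$ unit vectors. A smooth convex wall is nearly flat along every dictionary vector. On any one subspace, however, it dominates the linear forms of almost all of them. Each iteration therefore reveals at most one hidden direction. Appendix C gives the details. □

### 3.3 Local convergence analysis

The same exponent governs the time needed to enter the superlinear regime. The proof is in Appendix D.

**Corollary 3.1.** *Let $p=2$ and $\mu I\preceq\nabla^2f\preceq n^b\mu I$. Suppose that the minimizer is within distance $R$ of $x_0$, and that $\chi:=LR/\mu\in[1,n^b]$.*

*(a) If $s\ge n^{0.98}$, then $\Gamma^C\chi^{2/13}$ subspaces suffice to come within $\mu/L$ of the minimizer with probability $1-O(\log n/n)$. From there, convergence is quadratic per $O((n/s)^2)$ subspaces.*

*(b) If $s\le(1-\theta)n$, then coming within $\mu/L$ with probability $1/2$ requires at least $\min\{\chi^{2/13},n^{1/4}\}/(\log n)^C-2$ subspaces in the worst case.*

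## 4 Conclusion

For subspaces of proportional dimension and $Q^{2/(7p-1)}\le n^{1/4}$, we determined the complexity of higher-order smooth convex minimization up to a factor $n^{o(1)}$. When subspaces are the unit of cost, anchored methods have a strictly better global exponent than methods that use derivatives at one point per iteration.

The factor $\Gamma^C$ and the work inside the subspaces are large, and we make no claim of practical efficiency. We do not know whether the dependence on $n$ can be removed. Our bounds also do not match when $s$ is polynomially smaller than $n$.

## A Proof of Proposition 3.1

We use the following standard estimates here and in Appendix C. Let $u$ be uniform on the unit sphere of $\mathbb R^n$, let $\|v\|\le1$, and let $P$ be an orthogonal projector of rank $d$. Then

$$\mathbb P(|\langle u,v\rangle|>t)\le2e^{-nt^2/2},\qquad \mathbb P\big(\|Pu\|^2<d/2n\big)\le2e^{-cd}.$$

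Also, $3/4\le\|Z\|\le2$ except with probability $2e^{-cn}$.

The Taylor polynomial of $f$ of degree $p$ at $0$ is polynomially bounded on $\mathbb B$. Its coefficients are therefore polynomially bounded, by restriction to lines and polarization. Hence

$$\|\nabla^if(x)\|\le n^C(1+\|x\|)^{p+1}\qquad(0\le i\le p). \tag{8}$$

In Steps 1–4 we treat *basic requests*, for which $D=0$, $\|x\|\le2$ and $x\in c+N+\Gamma^{-2}T\mathbb B$. We use coordinates in which $c=0$ and $T=I$. Write $x=\nu+w$ with $\nu\in N$ and $\|w\|\le\Gamma^{-2}$. The requested quantities are the components of $\mathbb E\varphi(Z)$, where

$$\varphi(z)=f(x+z)\,\big(1,\ nz,\ n^2zz^\top-nI\big).$$

By (8), the total variance $V$ of $\varphi(Z)$ is polynomial.

**Step 1: The subspaces.** For a large constant $a$, put

$$d=\lfloor s/5\rfloor,\qquad \tau=\frac1{3\Gamma},\qquad q=\Big\lceil\frac{a\log n}{\log\Gamma}\Big\rceil,\qquad M=\Big\lceil\frac{8qn}s\Big\rceil.$$

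Split the coordinates into $M$ blocks of size at most $\lceil n/M\rceil$. For a set $S$ of blocks, let $V_S$ be their span. Draw a uniformly random $d$-dimensional subspace $U$ and an independent $n\times d$ matrix $G$ with i.i.d. $\mathcal N(0,1/n)$ entries. Choose the subspaces

$$N+U+\operatorname{range}(G)+V_S,\qquad |S|=q. \tag{9}$$

Each has dimension at most $s/4+2s/5+s/8+q\le s$. Their number is $\binom Mq$, and

$$2^q\binom Mq\le(50n/s)^q\le(2n/s)^{6q}\le\Gamma^{6a+6}=:A.$$

**Step 2: A Gaussian point in $U$.** Write $w=\|w\|e$ with $\|e\|=1$, and draw $X=w+\tau Z$. Let $P_U$ be the projector onto $U$. If

$$|\langle X,e\rangle|\le\|X\|\,\|P_Ue\|, \tag{10}$$

let $X'$ be uniform among the points of $U$ that have the same norm and the same inner product with $e$ as $X$. Otherwise let $X'=X$.

The laws of $X$ and $X'$ are both invariant under orthogonal maps fixing $e$. Their norms and inner products with $e$ agree, so the two laws are equal. Thus $\xi:=(X'-w)/\tau$ has law $\mathcal N(0,I/n)$, and it is independent of $G$.

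We have $\|w\|\le\frac\tau8\sqrt{d/n}$. Except with probability $Ce^{-cd}$, we also have

$$|\langle Z,e\rangle|\le\tfrac18\sqrt{d/n},\qquad \|Z\|\ge\tfrac34,\qquad \|P_Ue\|\ge\tfrac12\sqrt{d/n}.$$

These inequalities imply (10), and hence $w+\tau\xi\in U$.

**Step 3: The estimator.** Draw $u$ uniformly from the unit sphere of $\mathbb R^d$, and draw an independent $Y'\sim\mathcal N(0,I/n)$. Put $Y=\tau\xi+\sqrt{1-\tau^2}\,Gu$. Let $Y^S$ agree with $Y'$ on the blocks in $S$ and with $Y$ elsewhere.

Every $Y^S$ has law $\mathcal N(0,I/n)$. When (10) holds and $|S|\le q$, the point $x+Y^S$ lies in one of the subspaces (9). Using generalized binomial coefficients, define

$$\widehat\varphi=\sum_{|S|\le q}a_S\,\varphi(Y^S),\qquad a_S=\binom{q-M}{q-|S|}.$$

Then $\sum_S|a_S|\le\sum_j\binom Mj\binom{M-j}{q-j}=2^q\binom Mq\le A$. For a set $\mathcal I$ of $i$ blocks, Vandermonde's identity gives

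$$\sum_{S\cap\mathcal I=\emptyset}a_S=\sum_{j=0}^q\binom{M-i}j\binom{q-M}{q-j}=\binom{q-i}q=:\lambda_i.$$

Here $\lambda_0=1$, $\lambda_1=\dots=\lambda_q=0$, and $|\lambda_i|\le2^i$. In particular, $\widehat\varphi$ is unbiased.

Let $\bar\varphi$ be the average of $n_1$ copies of $\widehat\varphi$ that share $\xi$ and $G$ but use independent pairs $(u,Y')$. Consider two copies and condition on their vectors $u,\tilde u$. Then $Y^S$ and $\tilde Y^{\tilde S}$ are jointly Gaussian, with independent coordinate pairs. The correlation of a pair is

$$\varrho=\tau^2+(1-\tau^2)\langle u,\tilde u\rangle$$

outside the blocks in $S\cup\tilde S$, and zero inside them.

Expand $\varphi$ in the orthonormal product Hermite basis, with coefficients $\varphi_\beta$. Let $i(\beta)\le|\beta|$ be the number of blocks met by the multi-index $\beta$. The trace of the conditional covariance of the two copies equals

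$$\sum_{\beta\ne0}\|\varphi_\beta\|^2\,\lambda_{i(\beta)}^2\,\varrho^{|\beta|}.$$

This is at most $V(8\tau^2)^{q+1}\le Vn^{-2a}$ when $|\langle u,\tilde u\rangle|\le\tau^2$, and at most $VA^2$ always. A single copy has variance at most $VA^2$. Therefore

$$\mathbb E\|\bar\varphi-\mathbb E\varphi(Z)\|^2\le V\Big(n^{-2a}+2A^2e^{-d\tau^4/2}+A^2/n_1\Big). \tag{11}$$

Since $s\ge n^{0.98}$, we have $d\tau^4\ge n^{0.3}$. A large constant $a$ and a polynomial $n_1$ make (11) smaller than any prescribed inverse polynomial.

**Step 4: Adaptive requests.** Condition on the procedure's own randomness. Round each estimate to a cubic grid of inverse-polynomial spacing $\zeta$, with a fresh uniform shift for each request.

Define the *ideal run* by rounding the exact answers with the same shifts. Its cylinders and requests depend only on the shifts. They are independent of the randomness in Steps 1–3, so (11) applies to each request of the ideal run.

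The estimate and the exact answer round differently with probability at most $\mathbb E\|\bar\varphi-\mathbb E\varphi(Z)\|_1/\zeta$. Take a union bound over these events and over the failures of (10). With probability at least $1-1/(2n)$ none occurs, and then the actual run equals the ideal run by induction. Returning to the original coordinates changes errors by a polynomial factor.

**Step 5: General $D$.** Put $A_D=((I-D)^2-(1-h)^2I)^{1/2}$, so that $\|A_D\|\le\sqrt{2h}$. Then

$$F(x,T(I-D))=\mathbb E\,F\big(x+TA_DZ,(1-h)T\big),$$

and the same identity holds for the derivatives in $x$. When $\|Z\|\le2$, the term inside the expectation is a basic request for the matrix $(1-h)T$, because $(r+2\sqrt{2h})/(1-h)\le\Gamma^{-2}$.

Average over polynomially many fresh samples of $Z$, replacing those with $\|Z\|>2$ by zero. By (8) and Chebyshev's inequality, all the averages have the required accuracy with probability at least $1-1/(2n)$. □

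## B Proofs for the Global Iteration Complexity

### B.1 Preliminaries

**Accuracy of the internal computations.** Call an error *negligible* if it can be made smaller than any prescribed inverse polynomial. The singular values of $T_j$ lie in $[\sigma(1-h)^J,\sigma]\subset[n^{-C},1]$. By (8) and the Lipschitz continuity of $\nabla^pf$, the maps $F,\nabla F,\nabla^2F$ have polynomial Lipschitz constants in $(x,T)$ on the sets we use.

Problem (3) and the problem in line 7 are thus strongly convex with polynomial condition numbers. Projected gradient descent, with negligible gradient errors, finds a feasible point at negligible distance from the solution in polynomially many requests.

Consequently, all quantities in Algorithm 1 are computed with negligible error. The subspace $N(v)$ is formed from a symmetric computed approximation of the matrix in (iv). The inequalities below leave room for these errors.

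**Lemma B.1.** *There is $c_p\in(0,1]$ with the following property. Let $\phi:[0,l]\to\mathbb R$ have a $\Lambda$-Lipschitz $p$-th derivative.*

*(a) If $\phi''\ge0$, then $\phi'(l)-\phi'(0)\ge c_p\,l\,\phi''(0)-\Lambda l^p$.*

*(b) If $\phi'\le0$, then $\phi(0)-\phi(l)\ge c_p\,l\,|\phi'(0)|-\Lambda l^{p+1}$.*

*Proof.* By equivalence of norms and scaling, $\int_0^l|P|\ge c_pl|P(0)|$ for every polynomial $P$ of degree less than $p$. In (a), let $P$ be the Taylor polynomial of $\phi''$ of degree $p-2$, and integrate $\phi''\ge|P|-\Lambda l^{p-1}$. In (b), use the Taylor polynomial of $-\phi'$ of degree $p-1$ in the same way. □

We apply this to functions $t\mapsto F(x+ty,T+tA)/\Delta_i$ with $i<J$. Since $\Delta_i\ge1$, we may take $\Lambda=L\,\mathbb E\|y+AZ\|^{p+1}$. The choice of $K$ gives

$$L\le K^{7p/2},\qquad L\sigma^{p+1}\le\Gamma^{-1}K^{2p-2}. \tag{12}$$

**The metrics.** Put $G_i=T_i^{-\top}T_i^{-1}$. Since $T_{i-1}^{-1}=(I-D_i)T_i^{-1}$, we have

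$$0\preceq G_i-G_{i-1}\preceq2T_i^{-\top}D_iT_i^{-1}.$$

For a sound stage, $2D_i\preceq c_pH_i+2\gamma I$, because $8h\le c_p$. Recall that $2J\gamma=1/4$. Summing over sound stages $1,\dots,l$ yields

$$\tfrac34G_l\preceq\sigma^{-2}I+c_p\sum_{i=1}^lT_i^{-\top}H_iT_i^{-1}. \tag{13}$$

### B.2 Proofs of the lemmas

**Proof of Lemma 3.1.** Write $T=T_{j-1}$, $\Delta=\Delta_{j-1}$ and $z=z_j$. Let $D$ be the minimizer in (3) at $z$, and put $S=I-D$. We verify (7) with slack for this exact solution.

Use $x=(1-h)c_{j-1}+hx_*$ and the matrix $hI$ as a trial pair in (3). Joint convexity gives

$$F(z,TS)\le\Phi_j(z)\le(1-h)F(c_{j-1},T)+hf_*+h\Delta/4\le f_*+(1-3h/4)\Delta.$$

Optimality in $x$ gives $\langle\nabla F(z,TS),y-z\rangle\ge0$ for all $y\in\mathbb B$.

Let $\hat H=T^\top\nabla^2F(z,TS)T$. By (2), optimality in $D$ says that $D$ is the Frobenius projection of $h(\hat HS+S\hat H)/\Delta$ onto $\mathcal D$. This projection clips eigenvalues, so $S$ commutes with $\hat HS+S\hat H$. Hence $S^2$ commutes with $\hat H$, and so does $S$. In a common eigenbasis,

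$$D=\min\{2h\hat HS/\Delta,\ hI\}.$$

It follows that $D\preceq4hS\hat HS/\Delta_j$ and $\operatorname{tr}(\hat HS)\le n\Delta/2+\operatorname{tr}(\hat HSD)/h$.

Joint convexity, (2) and optimality in $x$ also give

$$f_*+\Delta\ge F(c_{j-1},T)\ge F(z,TS)+\operatorname{tr}(\hat HSD)/n.$$

Thus $\operatorname{tr}(\hat HSD)\le n\Delta$, and $\operatorname{tr}(S\hat HS)/\Delta_j\le3n/h$.

Each inequality in (7) therefore holds for the exact solution with inverse-polynomial slack. The minimizer in (3) is a polynomially Lipschitz function of $x$, so (7) also holds for $(c_j,D_j)$. □

**Proof of Lemma 3.2.** Let $\mathcal S_i=\{y\in\mathbb B:f(y)\le f_*+\Delta_i\}$. These sets decrease with $i$, and $c_i\in\mathcal S_i$ for $i<j$. Also $z_j\in\mathcal S_{j-1}$, because $f(z_j)\le\Phi_j(z_j)\le F(c_{j-1},T_{j-1})$.

For $1\le i<j$ and $y\in\mathcal S_i$, consider the convex function

$$\phi(t)=E_i(c_i+t(y-c_i),tI).$$

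By (7), we have $\phi(0)=0$, $\phi'(0)\ge-4/h$ and $\phi(1)\le2$. Thus $\phi(t)\le2t$ on $[0,1]$, and

$$\Omega_j(z_j)\le1+2J(2+4/h)\le\bar\Omega.$$

Convexity also gives $\phi'\le8/h$ on $[0,1/2]$. Lemma B.1(a) with $l=K^{-7/2}$, together with (12), yields $\phi''(0)\le CK^{7/2}/h$. Explicitly,

$$\phi''(0)=\Delta_i^{-1}\,\mathbb E\big[(y-c_i-T_iZ)^\top\nabla^2f(c_i+T_iZ)(y-c_i-T_iZ)\big].$$

The square root of this expression is a seminorm of the random vector $y-c_i-T_iZ$. For $y,y'\in\mathcal S_i$, the triangle inequality therefore gives

$$(y-y')^\top T_i^{-\top}H_iT_i^{-1}(y-y')\le CK^{7/2}/h.$$

For $1\le l<j$, both $z_j$ and $c_l$ lie in $\mathcal S_1,\dots,\mathcal S_l$. By (13),

$$\|z_j-c_l\|_{T_l}^2\le\tfrac43\big(4K^3+CJK^{7/2}/h\big)\le K^4.$$

Hence $z_j\in X_j$. □

**Proof of Lemma 3.3.** Fix $1\le i<j$. Put $x_t=c_i+t(v-c_i)$ and

$$H_i'=T_i^\top\nabla^2F(x_\alpha,(1-\alpha)T_i)\,T_i/\Delta_i.$$

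Let $\Pi$ be any orthogonal projector, and let $\beta=K^{-2}$. We bound $E_i(x_\alpha,\alpha I+\beta\Pi)$ from both sides.

By convexity, (2) and (4),

$$E_i(x_\alpha,\alpha I+\beta\Pi)\ge E_i(x_\alpha,\alpha I)-\frac\beta n\operatorname{tr}(H_i'\Pi)\ge-\alpha\bar\Omega-\frac\beta n\operatorname{tr}(H_i'\Pi).$$

Midpoint convexity and $\Omega_j(v)\le3\bar\Omega$ give

$$E_i(x_\alpha,\alpha I+\beta\Pi)\le\tfrac12E_i(x_{2\alpha},2\alpha I)+\tfrac12E_i(c_i,2\beta\Pi)\le3\alpha\bar\Omega+\tfrac12E_i(c_i,2\beta\Pi).$$

By (2), the function $t\mapsto E_i(c_i,t\Pi)$ is nonincreasing on $[0,1]$, with initial slope $-\operatorname{tr}(H_i\Pi)/n$. Lemma B.1(b) yields

$$E_i(c_i,2\beta\Pi)\le-\frac{2\beta c_p}n\operatorname{tr}(H_i\Pi)+CL\sigma^{p+1}\beta^{p+1}.$$

Combining these three bounds with (12), we obtain

$$\frac1n\operatorname{tr}\big((c_pH_i-H_i')\Pi\big)\le\frac{4\bar\Omega}K+\frac C{K^2}\le\frac{5\bar\Omega}K.$$

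Choose $\Pi$ to be the spectral projector of $c_pH_i-H_i'$ for eigenvalues above $\gamma$. Its rank is then at most $5\bar\Omega n/(K\gamma)$. Thus $c_pH_i\preceq H_i'+\gamma I+R_i$ for a matrix $R_i\succeq0$ of at most this rank.

Substituting into (13) and using $J\gamma=1/8$ gives

$$\tfrac58G_{j-1}\preceq\mathcal H(v)+R',\qquad \operatorname{rank}R'\le40J^2\bar\Omega n/K\le s/4.$$

So $T_{j-1}^\top\mathcal H(v)T_{j-1}$ has at most $s/4$ eigenvalues below $5/8$. Its computed approximation has at most $s/4$ eigenvalues below $1/2$. □

**Proof of Lemma 3.4.** Put $y=v'-v$ and $\rho=Kr/(2\sqrt J)\le K$. By the definition of $N(v)$,

$$y^\top\mathcal H(v)y\ge\tfrac12(Kr-1)^2-1\ge J\rho^2.$$

The left side of the claimed inequality is the sum of the Bregman divergences of the terms in (5). All of them are nonnegative, so it suffices to bound one.

If $\|y\|\ge\sigma\rho$, the term $\|\cdot\|^2$ contributes at least $\sigma^2\rho^2=\alpha\rho^2$.

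Otherwise, by (6), there is an index $i<j$ for which

$$\phi(t)=F\big(c_i+\alpha(v-c_i)+ty,(1-\alpha)T_i\big)/\Delta_i$$

satisfies $\phi''(0)\ge\rho^2$. Lemma B.1(a) and (12) give

$$\phi'(\alpha/2)-\phi'(0)\ge\alpha\rho^2\Big(\frac{c_p}2-L\sigma^{p+1}(\alpha\rho)^{p-1}\Big)\ge\frac{c_p\alpha\rho^2}4,$$

since $\alpha\rho\le K^{-2}$. The term of (5) with this $i$ and $t=\alpha$ therefore contributes

$$\frac{\phi(\alpha)-\phi(0)-\alpha\phi'(0)}\alpha\ge\frac{c_p\alpha\rho^2}8.$$

In both cases the contribution is at least $c_pr^2/(32JK)\ge\Gamma^{-14}/K$. □

### B.3 Proof of Theorem 3.1

Assume that all requests are answered with negligible error. We argue by induction on $j$, assuming that the earlier stages are sound. Write $g(x)=\Phi_j(x)-\Phi_j(z_j)$. The first pass begins with $g(x)\le\Delta_{j-1}=8\eta$.

**Step 1: Progress in a pass.** Suppose that a pass begins with $g(x)\le8\eta$. Each descent step lowers $\Phi_j$ by at least $\eta/(2K)$, so there are at most $16K$ of them.

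While $g(x)>4\eta$, convexity gives

$$\Phi_j\big(x+(z_j-x)/K\big)\le\Phi_j(x)-4\eta/K.$$

Hence every cut in line 11 retains $z_j$. By Lemma 3.2, the pass cannot end during this time. When it ends, we therefore have $g(x)\le4\eta$, as the next pass requires.

**Step 2: Number of cuts.** Let $v$ and $v'$ be the exact minimizers in line 7 at an earlier and a later step of the same pass. The sets $Y$ are nested, so

$$\langle\nabla\Omega_j(v),v'-v\rangle\ge0. \tag{14}$$

In particular, $\Omega_j(v')\ge\Omega_j(v)+\|v'-v\|^2$. These values stay in $[0,3\bar\Omega]$ while the pass continues.

After a cut, the set $Y$ is at distance at least $\eta/\|\nabla\ell\|$ from the computed point $v$. This distance is at least an inverse polynomial. Thus each pass has polynomially many cuts and terminates.

**Step 3: Number of cylinders.** Lemma 3.3 shows that every cylinder in line 8 is admissible. Consider two consecutive openings in a pass with no descent step between them. The point $x$ is the same at both, so $w'-w=(v'-v)/K$ up to negligible error.

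Since $w'$ is outside the earlier cylinder, Lemma 3.4 applies. By (14), the minimum of $\Omega_j$ over $Y$ has risen by at least $\Gamma^{-14}/K$. A pass therefore opens at most $1+16K+3\Gamma^{28}K$ cylinders.

**Step 4: Conclusion.** Each stage has $O(\log n)$ passes and ends with $g(c_j)\le8n^{-C_0}$. By strong convexity and Lemma 3.1, stage $j$ is sound when $C_0$ is large enough. This completes the induction, and

$$f(c_J)\le F(c_J,T_J)\le f_*+1.$$

The algorithm opens at most $\Gamma^CK$ cylinders and makes polynomially many requests. Proposition 3.1 answers them with probability at least $1-1/n$. We stop any run that exceeds these budgets or makes an inadmissible request. □

## C Proof of Theorem 3.2

Let $m=n^5$ and $\delta=20\sqrt{\log n/n}$. We construct a hard instance for every $2\le k\le n^{1/4}/\log^2n$, with parameters

$$\vartheta=\lceil\log n\rceil,\qquad t=20k\vartheta,\qquad \lambda=\frac1{6kt\log n},\qquad a=\frac9\theta.$$

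The bound on $k$ ensures that $\delta\le\lambda$ and $k\delta\le1/2$.

### C.1 The dictionary

**Lemma C.1.** *There are unit vectors $u_1,\dots,u_m$ with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$ and with the following property. For every orthogonal projector $P$ of rank at least $\theta n/2$, all but at most $3n^3$ indices $i$ satisfy*

$$\|Pu_i\|^2\ge\theta/8,\qquad |\langle u_i,Pu_j\rangle|\le\delta\quad\text{for all }j\ne i. \tag{15}$$

*Proof.* Draw the vectors independently and uniformly. For a fixed $v$ with $\|v\|\le1$, we have $\mathbb P(|\langle u_i,v\rangle|>\delta/2)\le2n^{-50}$. A union bound gives the first property with probability $1-o(1)$.

The projectors in question have a $\delta/2$-net in operator norm of size at most $(1+4/\delta)^{n^2}\le n^{n^2}$. For a fixed $P'$ in the net, consider two events.

- There are $n^3$ indices with $\|P'u_i\|^2<\theta/4$. This has probability at most $(2me^{-cn})^{n^3}$.
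- There are a set $\mathcal I$ of $n^3$ indices and a map $\pi$ from $\mathcal I$ to its complement with $|\langle u_i,P'u_{\pi(i)}\rangle|>\delta/2$ for all $i\in\mathcal I$. Conditioning on the vectors outside $\mathcal I$ bounds this probability by $(2m^2n^{-50})^{n^3}$.

With probability $1-o(1)$, neither event occurs for any member of the net.

Now take any $P$, and approximate it by a member of the net. Fewer than $n^3$ indices violate the first condition in (15). Suppose that $2n^3$ indices violate the second. They are the non-isolated vertices of the graph of violating pairs. Color a spanning forest of this graph with two colors. The larger color class supplies a set $\mathcal I$ and a map $\pi$ as in the second event, a contradiction. □

For an affine subspace $A$ of dimension at most $(1-\theta)n$, let $P$ project onto $(\operatorname{span}A)^\perp$. Its rank is at least $\theta n-1\ge\theta n/2$. Call $i$ *regular for $A$* if (15) holds for this $P$.

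### C.2 The wall and the smooth maximum

Define

$$\Psi(w)=-\log(1-\|w\|^2)+\frac\lambda m\sum_{i=1}^m\cosh\frac{\langle u_i,w\rangle}\lambda,\qquad W(x)=\max_{\|w\|<1}\{\langle w,x\rangle-\Psi(w)\}.$$

**Lemma C.2.** *The function $W$ is smooth, convex and 1-Lipschitz. Moreover:*

*(a) $\|\nabla^qW\|\le C\lambda^{2-q}$ for $2\le q\le p+1$.*

*(b) If $i$ is regular for $A$, then $|\langle u_i,x\rangle|\le2a(W(x)+1)$ for all $x\in A$.*

*(c) $W(-t\sum_{i\in\mathcal I}u_i)\le1$ whenever $|\mathcal I|=k$.*

*Proof.* The function $\Psi$ is smooth, satisfies $\nabla^2\Psi\succeq I$, and tends to infinity at the boundary of the ball. Its conjugate $W$ is therefore smooth and convex, with gradient in the ball.

(a) We claim that

$$|\nabla^q\Psi(w)[y,\dots,y]|\le C\lambda^{2-q}\big(y^\top\nabla^2\Psi(w)y\big)^{q/2}.$$

Along a line, the logarithmic term is a constant plus two negative logarithms of affine functions, and the claim follows directly for it. For the other term, use $|\cosh^{(q)}|\le\cosh$ and $|\langle u_i,y\rangle|^2\le y^\top\nabla^2\Psi(w)y$.

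Fix $x$, and put $w=\nabla W(x)$ and $B=\nabla^2\Psi(w)^{-1/2}$. At the origin, the function $\tilde\Psi(y)=\lambda^{-2}\Psi(w+\lambda By)$ has Hessian $I$. By polarization, its derivatives of orders $3,\dots,p+1$ there have norm at most $C$.

Differentiating $\nabla\tilde\Psi^*\circ\nabla\tilde\Psi=\mathrm{id}$ bounds the derivatives of $\tilde\Psi^*$ of orders $2,\dots,p+1$ at $\nabla\tilde\Psi(0)=Bx/\lambda$ by constants. Since $W(x')=\langle w,x'\rangle+\lambda^2\tilde\Psi^*(Bx'/\lambda)$ for all $x'$, and $\|B\|\le1$, part (a) follows.

(b) Put $w_i=u_i-Pu_i/\|Pu_i\|^2$. Then $\langle w_i,x\rangle=\langle u_i,x\rangle$ on $A$, and $\|w_i\|\le a$. Also $\langle w_i,u_i\rangle=0$, and $|\langle w_i,u_j\rangle|\le a\delta$ for $j\ne i$. Since $\delta\le\lambda$,

$$\Psi\big(\pm w_i/(2a)\big)\le\log(4/3)+\lambda\cosh(1/2)\le1.$$

Insert these two vectors into the definition of $W$.

(c) Drop the logarithmic term of $\Psi$ and the terms with $i\notin\mathcal I$. The value is then at most

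$$k\sup_{z\ge0}\Big\{tz-\frac\lambda{2m}e^{z/\lambda}\Big\}\le kt\lambda\log(2tm)\le1.\qquad\square$$

For a vector $y$ with at most $n$ coordinates, let $S(y)$ be the unique solution of

$$\sum_j\Big(1+\frac{y_j-S}\vartheta\Big)_+^\vartheta=1. \tag{16}$$

**Lemma C.3.** *The function $S$ is convex and nondecreasing in each coordinate, and $\max_jy_j\le S(y)\le\max_jy_j+\vartheta$. Deleting coordinates that are at most $\max_jy_j-\vartheta$ does not change its value. Its derivatives of orders $1,\dots,p+1$ are bounded by $C$ with respect to the maximum norm.*

*Proof.* The epigraph of $S$ is the convex set on which the left side of (16) is at most $1$. Monotonicity, the two bounds and the deletion property follow directly from (16).

Put $e_j=(1+(y_j-S)/\vartheta)_+\le1$. The derivative of the left side of (16) in $S$ has modulus $\sum_je_j^{\vartheta-1}\ge1$. By Hölder's inequality, its derivatives of order $q$ in $(y,S)$, in directions of maximum norm at most $1$, are bounded by

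$$2^q\sum_je_j^{\vartheta-q}\le2^qn^{q/\vartheta}\le(2e)^q.$$

Implicit differentiation proves the last claim. □

### C.3 The hard instance

Choose $i_1,\dots,i_k$ uniformly without replacement from $\{1,\dots,m\}$. Put $\omega(x)=2a(W(x)+1)+\vartheta$ and $R_0=3t\sqrt k$. Define

$$y_0(x)=\sqrt{1+\|x\|^2}-R_0,\qquad y_j(x)=\langle u_{i_j},x\rangle+2(k-j)\,\omega(x)\quad(1\le j\le k).$$

Let $f_j=S(y_0,\dots,y_j)$ and $f=f_k$. These functions are convex.

**Step 1: Smoothness.** By Lemma C.2, the first and second derivatives of every $y_j$ are bounded by $Ck$. For $3\le q\le p+1$, the $q$-th derivatives are bounded by $Ck\lambda^{2-q}\le k^{2q-3}(\log n)^C$.

The chain rule expresses $\nabla^{p+1}f$ as a sum over partitions of $p+1$ elements. Up to logarithms, a block of size $q$ contributes at most $k^{2q-1}$ if $q=1$, and at most $k^{2q-3}$ if $q\ge2$. Since $p+1\ge3$, each partition has a block of size at least two or has at least three singletons. Therefore

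$$\|\nabla^{p+1}f\|\le L_0:=k^{2p-1}(\log n)^C.$$

In the same way, $\|\nabla f\|\le Ck$ and $\|\nabla^2f\|\le Ck^2$.

**Step 2: The minimum.** Let $x^\circ=-t\sum_ju_{i_j}$. Then $\|x^\circ\|^2\le2t^2k$ and $\langle u_{i_j},x^\circ\rangle\le-t/2$. Lemma C.2(c) gives $\omega(x^\circ)\le2\vartheta$. Hence $y_j(x^\circ)\le-6k\vartheta$ for all $0\le j\le k$, and

$$f(x^\circ)\le-t/4.$$

Since $f\ge y_0$, the function $f$ has a minimizer, and all its minimizers lie in $R_0\mathbb B$.

**Step 3: One direction per iteration.** Fix the randomness of the method, and pad it to exactly $k-2$ iterations. Treat its output $\hat x$ as a zero-dimensional subspace $A_{k-1}$.

Consider the run in which iteration $j$ is answered using $f_j$. In this run, $A_j$ depends only on $i_1,\dots,i_{j-1}$. By Lemma C.1, with probability at least

$$1-\frac{3k^2n^3}{m-k}\ge1-\frac1n,$$

the index $i_l$ is regular for $A_j$ whenever $l\ge j$.

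On this event, Lemma C.2(b) gives $|\langle u_{i_l},x\rangle|\le\omega(x)-\vartheta$ for $x\in A_j$ and $l\ge j$. For $l>j$, it follows that

$$y_l(x)-y_j(x)\le2(\omega(x)-\vartheta)-2\omega(x)=-2\vartheta.$$

By continuity and Lemma C.3, $f=f_j$ on an open set containing $A_j$. The run on $f$ thus coincides with the run just described. Finally,

$$f(\hat x)\ge y_{k-1}(\hat x)\ge-\omega(\hat x)+2\omega(\hat x)\ge0.$$

**Step 4: Scaling.** With probability at least $1-1/n$, the method misses the accuracy $\varepsilon_0=t/5$. Averaging gives a fixed choice of indices with the same failure probability. Moreover,

$$L_0R_0^{p+1}/\varepsilon_0\le k^{(7p-1)/2}(\log n)^C,$$

and $f-\min f\le CkR_0\le n\varepsilon_0$ on $R_0\mathbb B$. For $k$ as in the theorem, the displayed quantity is at most $Q$. Rescaling the variable and the function gives an instance satisfying Assumption 2.1. □

## D Proof of Corollary 3.1

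(a) Suppose that the current point is within $R'\in[\mu/L,R]$ of the minimizer. Apply Theorem 3.1 with accuracy $\mu R'^2/8$. Assumption 2.1 holds with $b+1$ in place of $b$, and $Q=8LR'/\mu\le8\chi$. By strong convexity, the output is within $R'/2$ of the minimizer. After $O(\log n)$ such calls, the distance is at most $\mu/L$.

Now split the coordinates into $O(n/s)$ blocks of size at most $s/2$. The subspaces through the current point spanned by pairs of blocks determine the gradient and the Hessian there. So a Newton step costs $O((n/s)^2)$ subspaces. It reduces the distance from $e$ to at most $Le^2/(2\mu)$.

(b) Use the instance of Appendix C with $p=2$, and add $\mu\|x\|^2/2$ with $\mu=t/R_0^2$. This known term does not affect Step 3. The new function is at most $-t/4+t/9\le-t/8$ at $x^\circ$, and its minimizer lies in $R_0\mathbb B$. Its Hessian lies between $\mu I$ and $n\mu I$.

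With probability at least $1-1/n$, the value at the output after $k-2$ iterations is nonnegative. The function is $Ck$-Lipschitz on $2R_0\mathbb B$, and $t/k\ge20\log n$. The output is therefore at distance greater than $1$ from the minimizer.

Finally, $L_0R_0/\mu\le k^{13/2}(\log n)^C$. Choose $k$ as in Theorem 3.2 with $\chi$ in place of $Q$. Then $L:=\chi\mu/R_0\ge L_0$ is a valid Lipschitz constant for the Hessian, and $\mu/L<1$. Rescaling completes the proof. □
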